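# Multiagent Knapsack on Single-Peaked Profiles: Median, Best, and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent knapsack, voters assign utilities to items with costs, and we seek an affordable bundle of maximum total satisfaction. Gupta, Jain, and Seetharaman asked for the complexity of this problem on single-peaked profiles when a voter's satisfaction is her $\lambda$-th highest utility in the bundle (Median) or the sum of her $\lambda$ highest utilities (Best). We show that the two rules separate when $\lambda$ is part of the input. Median is NP-hard, and W[1]-hard with respect to $\lambda$, even for unit costs and 0/1 utilities. Best is solvable in deterministic polynomial time when costs and utilities are unary. Our main result is a polynomial-time approximation scheme (PTAS) on single-peaked profiles for every ordered weighted average rule whose weight vector increases at a bounded number of positions. It covers Median, Best, and proportional approval voting, allows arbitrary costs and utilities, and never exceeds the budget. Unless P = NP, the bound on the number of increases cannot be dropped, and Median has no PTAS on single-crossing profiles.

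## 1 Introduction

A city that funds projects from a fixed budget faces a knapsack problem whose objective comes from its residents. A resident seldom benefits from every funded project. She may use only her few favourites, or care about the option left to her when her favourites are full. Ordered weighted average (OWA) rules [19] model such attitudes: each voter sorts the chosen items by utility and gives weight $\alpha_j$ to the $j$-th best.

For a bundle $S$, let $\mathtt{util}^{(j)}_v(S)$ be the $j$-th highest utility that voter $v$ assigns to an item of $S$, or $0$ if $|S|<j$. We study the following problem.

> **OWA-Utilitarian Knapsack (OWA-UK)**
>
> **Input:** Items $1,\dots,m$ with positive integer costs $c(p)$, a budget $b$, $n$ voters with nonnegative integer utilities $\mathtt{util}_v(p)$, and nonnegative rational weights $\alpha_1,\dots,\alpha_m$.
>
> **Task:** Find a bundle $S$ with $c(S)\le b$ that maximizes $\mathtt{sat}(S)=\sum_v\sum_j\alpha_j\,\mathtt{util}_v^{(j)}(S)$.

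Median-UK is the case where $\alpha_\lambda=1$ and all other weights are $0$. Best-UK is the case where $\alpha_1=\dots=\alpha_\lambda=1$ and all other weights are $0$. For $\lambda=1$, both are known as Diverse Knapsack. The *harmonic* weights $\alpha_j=1/j$ with 0/1 utilities give proportional approval voting (PAV).

**Background.** These problems are hard in general, so it is natural to restrict preferences. Single-peakedness is the standard restriction, and it fits projects located along a road or a political spectrum. There are two main positive results for this domain.

First, Fluschnik et al. [11] solved Diverse Knapsack in pseudo-polynomial time, extending the committee algorithm of Betzler et al. [5]. Gupta, Jain, and Seetharaman [14] derived a fully polynomial-time approximation scheme (FPTAS) from it. Both results also hold for single-crossing profiles. The complexity of Median-UK and Best-UK on single-peaked profiles for $\lambda\ge2$ is posed as an open question in [14].

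Second, Peters [17] used total unimodularity to solve the case of unit costs and non-increasing weights. His formulation needs both assumptions. With general costs and non-increasing weights, the best guarantee we know of is the factor $1-1/e$ for submodular maximization [20]. The Median objective is not submodular, so this guarantee does not apply to it.

**Our contributions.** Call $j\in\{1,\dots,m-1\}$ an *ascent* of $\alpha$ if $\alpha_j<\alpha_{j+1}$. Best and PAV have no ascent. Median and the trimmed sums $(0,\dots,0,1,\dots,1,0,\dots,0)$ have at most one.

Our main result is that, for every fixed $t$, OWA-UK with at most $t$ ascents has a deterministic PTAS on single-peaked profiles (Theorem 5). The costs, utilities, weights, and positions of the ascents are all part of the input.

We also answer the question of [14]. For every fixed $\lambda$, both Median-UK and Best-UK on single-peaked profiles are weakly NP-hard and have an FPTAS (Theorem 3). When $\lambda$ is part of the input, Median-UK is strongly NP-hard, already for committee elections (Theorem 1), whereas Best-UK is pseudo-polynomial (Theorem 4). Theorem 2 shows where these results stop. In particular, single-peaked and single-crossing profiles no longer behave alike. Table 1 collects the results.

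| Profile | Rule | Result | Ref. |
|---|---|---|---|
| SP | bounded number of ascents | PTAS | Thm. 5 |
| SP | unbounded number of ascents | no PTAS | Thm. 2 |
| SP | Median or Best, fixed $\lambda$ | weakly NP-hard, FPTAS | Thm. 3 |
| SP | Median | strongly NP-hard, W[1]-hard w.r.t. $\lambda+b$ | Thm. 1 |
| SP | Median | exponent $O(\sqrt b)$, optimal under ETH | Thms. 1, 3 |
| SP | Best | pseudo-polynomial; FPTAS for unary costs | Thm. 4 |
| SP | PAV | NP-hard for unary costs, no FPTAS | Thm. 2 |
| SC | Median | no PTAS | Thm. 2 |
| SC | Best | strongly NP-hard | Thm. 2 |

*Table 1. Unless stated otherwise, $\lambda$ is part of the input. The inapproximability results assume P ≠ NP. ETH is the Exponential Time Hypothesis.*

**Preliminaries.** For integers $i,j$, let $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. The input length is $|\mathcal I|$, and $\hat u=\sum_v\sum_p\mathtt{util}_v(p)$. Numbers are in binary unless stated otherwise. We assume that every single item is affordable. We put $\alpha_j=0$ for $j>m$ and $A(d)=\sum_{1\le j\le d}\alpha_j$, so $A(d)=0$ for $d\le0$. The proof of the statement marked (†) is in the Appendix.

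**Preference profiles.** A profile is

- *single-peaked* (SP) if the items can be ordered so that every level set $\{p:\mathtt{util}_v(p)\ge h\}$ is an interval;
- *single-crossing* (SC) if the voters can be ordered so that, for all items $p,p'$, the voters with $\mathtt{util}_v(p)\ge\mathtt{util}_v(p')$ are consecutive.

For an SP profile, a suitable order can be found by a consecutive-ones test, and we take it to be $1,\dots,m$. The following decomposition also underlies the formulation in [17].

**Lemma 1.** *Given an SP profile, one can compute in polynomial time nonnegative integer weights $w(I)$ on the intervals $I=[l,r]\subseteq[m]$ such that*
$$\mathtt{sat}(S)=\sum_I w(I)\,A(|S\cap I|).$$
*Conversely, any such weights are realized by the profile in which, for each $I$, exactly $w(I)$ voters have utility $1$ on $I$ and $0$ elsewhere.*

*Proof.* The value $\mathtt{util}^{(j)}_v(S)$ is the number of integers $h\ge1$ whose level set for $v$ contains at least $j$ items of $S$. Let $w(I)$ count the pairs $(v,h)$ with level set $I$, and sum over $v$ and $j$. These counts are easy to compute, since each voter has at most $m$ distinct nonempty level sets. ∎

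## 2 Hardness of Median-UK and Related Rules

We reduce from the following problem of Marx and Sidiropoulos.

> **Grid Tiling with ≤**
>
> **Input:** Integers $\kappa$ and $N$ in unary, and nonempty sets of *tiles* $T_{p,q}\subseteq[N]^2$ for $p,q\in[\kappa]$.
>
> **Question:** Are there tiles $(x_{p,q},y_{p,q})\in T_{p,q}$ with $x_{p,q}\le x_{p+1,q}$ whenever $p<\kappa$, and $y_{p,q}\le y_{p,q+1}$ whenever $q<\kappa$?

This problem is W[1]-hard with respect to $\kappa$, and under ETH it has no $f(\kappa)N^{o(\kappa)}$-time algorithm for any computable $f$ [6, Theorem 14.30]. The underlying reductions from Clique run in polynomial time, so it is also NP-hard.

**Theorem 1.** *Median-UK on SP profiles is NP-hard, and W[1]-hard with respect to $\lambda+b$, even with unit costs and 0/1 utilities. Under ETH, it has no algorithm with running time $f(\lambda)|\mathcal I|^{o(\lambda)}$ or $f(b)|\mathcal I|^{o(\sqrt b)}$ for any computable $f$.*

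*Proof.* Call an interval *satisfied* if it contains at least $\lambda$ selected items. By Lemma 1, it suffices to construct polynomially bounded interval weights, with the total weight of satisfied intervals as the objective.

We divide the axis into cells and use three layers of intervals. The first fixes how many items are selected from each cell. The second makes the selection encode tiles. The third checks the inequalities.

*The items.* Set $\lambda=5\kappa+2$ and $b=(4\kappa+1)\lambda$. Call the numbers $1,\dots,b$ *slots*. For $p,q\in[\kappa]$, let
$$i(p,q)=(\lambda-2)p+(3\lambda-1)q=5\big(\kappa p+(3\kappa+1)q\big).$$
These are distinct multiples of $5$, because $i(p,q)/5$ determines $q$ modulo $\kappa$. Each slot is owned by one *cell*, which is a block of consecutive items. Cells appear on the axis in the order of their slots. Write $i=i(p,q)$.

- The *tile cell* $(p,q)$ owns slots $i$ and $i+1$. It has two adjacent items $\tau^-<\tau^+$ for each $\tau\in T_{p,q}$. The tiles are sorted by non-decreasing first coordinate if $p$ is even, and by non-increasing first coordinate if $p$ is odd.
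- If $q<\kappa$, each of the slots $i+\lambda$ and $i+2\lambda$ has its own *relay cell*. Its items are labelled $N,N-1,\dots,1$ from left to right.
- Every other slot is *rigid*: it has its own cell, consisting of one item.

The slots $i,i+1,i+\lambda,i+2\lambda$ have residues $0,1,2,4$ modulo $5$, so no slot is used twice. Every slot with residue $3$ is rigid, as are the first $\lambda$ and the last $\lambda$ slots.

*The first layer.* Call $j\in[0,b]$ a *cut* if it is not of the form $i(p,q)$. For a cut $j$, let $P_j$ be the union of the cells owning slots $1,\dots,j$. A *frame* is an interval $P_{j+\lambda}\setminus P_j$ where both $j$ and $j+\lambda$ are cuts. A bundle is *conforming* if it takes from each cell as many items as the cell owns slots.

**Claim 1.** *A bundle $S$ with $|S|\le b$ satisfies all frames if and only if it is conforming.*

*Proof.* A conforming bundle has exactly $\lambda$ items in each frame. Conversely, suppose that all frames are satisfied, and let $e_j=|S\cap P_j|-j$ for each cut $j$. Then $e_{j+\lambda}\ge e_j$ whenever both indices are cuts, and $e_j\le e_{j-1}$ whenever slot $j$ is rigid.

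The first and last frames have only $\lambda$ items each, so all their items are selected. Hence $e_j=0$ for $j\le\lambda$, and $e_j=e_b\le0$ for $j\ge b-\lambda$.

We prove $e_j\ge0$ by upward induction on cuts $j>\lambda$. If $j-\lambda$ is a cut, then $e_j\ge e_{j-\lambda}\ge0$. Otherwise $j\equiv2\pmod5$. Then slot $j+1$ is rigid and $j+1-\lambda$ is a cut, so $e_j\ge e_{j+1}\ge e_{j+1-\lambda}\ge0$.

We prove $e_j\le0$ by downward induction on cuts $j<b-\lambda$. If $j+\lambda$ is a cut, then $e_j\le e_{j+\lambda}\le0$. Otherwise $j\equiv3\pmod5$. Then slot $j$ is rigid and $j-1+\lambda$ is a cut, so $e_j\le e_{j-1}\le e_{j-1+\lambda}\le0$. ∎

*The second layer.* Write a conforming bundle as $s_1<\dots<s_b$. A function is *expressible* on a class of bundles if, on that class, it differs by a constant from the weight of satisfied intervals for some nonnegative integer interval weights. We require the weights and the constant to be polynomially bounded and computable in polynomial time.

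**Claim 2.** *If a tile cell owns slot $j$, then every explicitly given, polynomially bounded integer function of $s_j$ is expressible on conforming bundles.*

*Proof.* By their residues, $j+\lambda-1$ and $j-\lambda$ are cuts. Let $l$ be an item of the cell. The interval from $l$ to the last item of $P_{j+\lambda-1}$ is satisfied exactly when $s_j\ge l$. The interval from the first item outside $P_{j-\lambda}$ to $l$ is satisfied exactly when $s_j\le l$. Up to a constant, every function of $s_j$ is a nonnegative combination of these increasing and decreasing steps. ∎

By Claim 2, the function
$$\Phi_2=\sum_{i=i(p,q)}\Big(\mathbf 1[s_i\text{ has the form }\tau^-]+s_i-s_{i+1}\Big)$$
is expressible. It is at most $0$, with equality exactly when the two items selected in each tile cell belong to one tile. We call such a conforming bundle *proper* and say that it *chooses* those tiles. On proper bundles, Claim 2 lets us add or subtract any polynomially bounded integer function of a single chosen tile.

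*The third layer.*

**Claim 3.** *There is a function $\Phi_3\le0$, expressible on proper bundles, that takes the value $0$ on some proper bundle if and only if the tiling instance has a solution.*

*Proof.* Let $i=i(p,q)$, and let $(x,y)$ be the tile chosen in cell $(p,q)$.

Suppose that $p<\kappa$, and let $x'$ be the first coordinate chosen in cell $(p+1,q)$. The cells from $(p,q)$ to $(p+1,q)$ own exactly the $\lambda$ slots $i,\dots,i+\lambda-1$. Consider the interval from $\tau^-$ in the first of these cells to $\sigma^+$ in the last. It is satisfied exactly when the first chosen tile is $\tau$ or later and the second is $\sigma$ or earlier.

By the sorting of the tiles, for each $h\in[N]$ we can therefore express $\mathbf 1[x\ge h]\mathbf 1[x'\ge h]$ if $p$ is even, and $\mathbf 1[x<h]\mathbf 1[x'<h]$ if $p$ is odd. Subtract $\mathbf 1[x\ge h]$ or $\mathbf 1[x'<h]$, respectively. In both cases the result is $-\mathbf 1[x'<h\le x]$. Summing over $h$ gives
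$$-\max\{0,x-x'\}.\tag{1}$$

Now suppose that $q<\kappa$. Let $y'$ be the second coordinate chosen in cell $(p,q+1)$, and let $z,z'$ be the labels of $s_{i+\lambda},s_{i+2\lambda}$. Write $y(\tau)$ for the second coordinate of a tile $\tau$. We use three families of intervals.

1. For each $\tau\in T_{p,q}$, take the interval from $\tau^+$ to label $y(\tau)$ in the first relay. It contains $\lambda-2$ selected items strictly between its end cells. So it is satisfied exactly when the chosen tile comes after $\tau$, or the chosen tile is $\tau$ and $z\ge y$. Summing over $\tau$ and subtracting a function of the chosen tile gives $\mathbf 1[y\le z]$.
2. For each $h\in[N-1]$, take the interval from label $h$ in the first relay to label $h+1$ in the second. It contains $\lambda-1$ selected items strictly between its end cells. So it is satisfied unless $z'\le h<z$.
3. For each $\sigma\in T_{p,q+1}$, take the interval from label $y(\sigma)$ in the second relay to $\sigma^-$. Since $i(p,q+1)=i+3\lambda-1$, it contains $\lambda-2$ selected items strictly between its end cells. So it is satisfied exactly when the tile chosen in cell $(p,q+1)$ comes before $\sigma$, or that tile is $\sigma$ and $z'\le y'$. As in the first family, we obtain $\mathbf 1[z'\le y']$.

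Together these express
$$-\mathbf 1[y>z]-\max\{0,z-z'\}-\mathbf 1[z'>y'].\tag{2}$$
Let $\Phi_3$ be the sum of all terms (1) and (2). It vanishes exactly when $x\le x'$ and $y\le z\le z'\le y'$ hold throughout. Suitable relay labels exist exactly when $y\le y'$. ∎

It remains to combine the layers. Let the interval families expressing $\Phi_2$ and $\Phi_3$ have satisfied weights $\Phi_2+\gamma_2$ and $\Phi_3+\gamma_3$. Both constants are nonnegative, since $\Phi_2,\Phi_3\le0$ and proper bundles exist.

Let $W_3$ be the total weight of the third layer, and multiply the second layer by $W_3+1$. Let $W$ be the resulting total weight of these two layers, and give each of the $F$ frames weight $W+1$. Set the target to
$$U=F(W+1)+(W_3+1)\gamma_2+\gamma_3.$$
A bundle that misses a frame has value below $U$. So does a conforming bundle that is not proper. A proper bundle has value $U+\Phi_3$. By Claims 1 and 3, the target is attainable exactly when the tiling instance has a solution.

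The construction takes polynomial time, with $\lambda=\Theta(\kappa)$ and $b=\Theta(\kappa^2)$. All the assertions follow. ∎

The next theorem shows that the algorithms of Section 3 cannot be extended in several natural directions.

**Theorem 2 (†).** *Assume P ≠ NP.*

1. *OWA-UK on SP profiles has no PTAS if the number of ascents is unrestricted.*
2. *With harmonic weights, OWA-UK on SP profiles is NP-hard and has no FPTAS, even with unary costs and 0/1 utilities.*
3. *On SC profiles with unary costs and utilities, and with $\lambda$ in the input, Median-UK has no PTAS and Best-UK is NP-hard.*

## 3 Algorithms for Single-Peaked Profiles

We describe a bundle by its sorted list of items. Fix $K\le2m$ larger than the size of every affordable bundle. Encode $S$ by $s_0,\dots,s_K$, where $s_0=0$, the items of $S$ are $s_1<\dots<s_{|S|}$, and all later entries are $m+1$.

A sequence over $[0,m+1]$ encodes a bundle exactly when $s_0=0$, $s_K=m+1$, and every $i\in[K]$ satisfies the *order condition*: $s_{i-1}<s_i$ or $s_{i-1}=s_i=m+1$. Its cost is $\sum_i c(s_i)$, where $c(0)=c(m+1)=0$.

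**Lemma 2.** *Suppose we are given a polynomial-size tree decomposition of width $W$ of a graph on $[0,K]$ that contains the path $0,1,\dots,K$. Let $\Phi$ be a sum of polynomially many nonnegative integer terms, each a polynomial-time computable function of the variables $s_i$ indexed by one bag. Let $U$ be a given upper bound on $\Phi$. Then $\Phi$ can be maximized over affordable bundles*

- *exactly, in time $m^{O(W)}\mathrm{poly}(|\mathcal I|,\min\{b,U\})$;*
- *within a factor $1-\varepsilon$, in time $m^{O(W)}\mathrm{poly}(|\mathcal I|,1/\varepsilon)$.*

*Proof.* Make the decomposition rooted and binary. Assign each term, each validity condition, and each cost $c(s_i)$ to one bag containing its variables. For every node, every assignment to its bag, and every cost in $[0,b]$ accumulated in its subtree, store the largest accumulated value. Tables are combined by trying all compatible entries of the two children. Alternatively, index the tables by the value in $[0,U]$ and store the least cost. This proves the first statement.

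For the second, let there be $N$ terms, and suppose that the optimum $\Phi^*$ is positive. Try all relevant powers of two $\Gamma$. One of them satisfies $\Gamma\le\Phi^*<2\Gamma$. Put $\mu=\varepsilon\Gamma/N$ and replace each term $\phi$ by $\lfloor\min\{\phi,2\Gamma\}/\mu\rfloor$. The new objective is at most $2N^2/\varepsilon$, so we can maximize it exactly. After scaling back, the rounding overestimates no bundle and loses at most $N\mu\le\varepsilon\Phi^*$ on an optimal one. Return the best bundle found. ∎

### 3.1 When $\lambda$ Is Small

**Theorem 3.** *On SP profiles, Median-UK and Best-UK can be solved in time $m^{O(\lambda)}\mathrm{poly}(|\mathcal I|,\min\{b,\hat u\})$. For every fixed $\lambda$, both are NP-hard and have an FPTAS. Median-UK can also be solved in time $m^{O(\sqrt b)}\mathrm{poly}(|\mathcal I|)$.*

*Proof.* Let $K=\min\{b,m\}+1$. The weight of the intervals containing at least $d$ selected items is
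$$\sum_{i=1}^{K-d+1}\ \ \sum_{s_{i-1}<l\le s_i,\ \ r\ge s_{i+d-1}}w([l,r]).$$
The Median objective is this expression for $d=\lambda$. The Best objective is its sum over $d\in[\lambda]$. Each term involves only the indices $i-1$, $i$, and $i+d-1$. Hence Lemma 2 applies, with the windows of $\lambda+1$ consecutive indices as bags.

For Median with $\lambda\ge2$, each term and each order condition involves only two cyclically consecutive residue classes modulo $\lambda$. For $j\in[\lambda-1]$, let bag $j$ consist of the indices congruent to $0$, $j-1$, or $j$. This is a path decomposition of width $O(1+b/\lambda)$. The better of the two decompositions has width $O(\sqrt b)$.

For hardness, we reduce from Knapsack. For Best, give each object one item, and one voter who values only that item, at the object's value. For Median, replace each such item by $\lambda$ adjacent copies and multiply the budget by $\lambda$. A voter then receives the object's value exactly when all its copies are bought. ∎

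### 3.2 When $\lambda$ Is Arbitrary: Best-UK

For Best, the dependence on $\lambda$ can be removed. The idea is to deal the sorted bundle into $\lambda$ paths in round-robin order, and to list systems of disjoint paths by a determinant, in the spirit of Lindström, Gessel, and Viennot [12]. Terms of a determinant may cancel, but we arrange that all leading terms have the same sign.

**Theorem 4.** *On SP profiles, with $\lambda$ in the input, Best-UK can be solved deterministically in time $\mathrm{poly}(n,m,b,\hat u)$. It has an FPTAS when costs are unary.*

*Proof.* Let $N=m+2\lambda$, and renumber the items as $\lambda+1,\dots,\lambda+m$. Add *sources* $1,\dots,\lambda$ and *sinks* $\lambda+m+1,\dots,N$. These have cost $0$ and belong to no weighted interval.

A *linking* is a bijection $\pi:[1,\lambda+m]\to[\lambda+1,N]$ with $\pi(p)\ge p$ for all $p$. Its *arcs* are the pairs $(p,\pi(p))$ with $\pi(p)>p$. They form $\lambda$ disjoint increasing paths from sources to sinks. The inner vertices of these paths are exactly the items not fixed by $\pi$, and we denote this set by $S(\pi)$.

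For each bundle $S$, exactly one linking $\pi_S$ has $S(\pi_S)=S$ and is increasing on its non-fixed points. It sends each source and each item of $S$ forward by $\lambda$ places in the sorted list of sources, items of $S$, and sinks.

For $p<q$, let $g(p,q)$ be the weight of the intervals that contain $q$ but not $p$. An increasing path enters an interval at most once. Therefore
$$\sum_{\text{arcs }(p,q)}g(p,q)=\sum_Iw(I)\cdot\#\{\text{paths meeting }I\}\le\sum_Iw(I)\min\{\lambda,|S(\pi)\cap I|\}=\mathtt{sat}(S(\pi)).$$
Equality holds for $\pi_S$, since any $\lambda$ or fewer consecutive items of $S$ lie on different paths.

Define
$$h(\pi)=\sum_{\text{arcs }(p,q)}\big(N^3g(p,q)+pq\big).$$
The sum of the products $pq$ is less than $N^3$. By the strict rearrangement inequality, $\pi_S$ is the unique maximizer of that sum among linkings with $S(\pi)=S$. Hence $\pi_S$ also uniquely maximizes $h$ among them, and $\lfloor h(\pi_S)/N^3\rfloor=\mathtt{sat}(S)$.

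Consider the square matrix with rows $[1,\lambda+m]$, columns $[\lambda+1,N]$, and entries
$$\Delta_{p,q}=\begin{cases}x^{N^3g(p,q)+pq}\,y^{c(q)}&\text{if }p<q,\\(-1)^\lambda&\text{if }p=q,\\0&\text{if }p>q.\end{cases}$$
The nonzero terms in the expansion of $\det\Delta$ correspond to linkings, and $\pi$ contributes $\pm x^{h(\pi)}y^{c(S(\pi))}$.

Every inversion of $\pi_S$ consists of a fixed item and an arc passing over it. Each of the $\lambda$ paths passes over each fixed item exactly once. Thus $\pi_S$ has sign $(-1)^{\lambda(m-|S|)}$. The entries at its fixed items contribute the same factor, so the term of $\pi_S$ has coefficient $+1$.

Now fix a cost $\beta$. Among the terms containing $y^\beta$, those of largest degree in $x$ all come from linkings of the form $\pi_S$, so they do not cancel. Consequently, the coefficient of $y^\beta$ in $\det\Delta$ is nonzero exactly when some bundle costs $\beta$. If this coefficient has degree $D$ in $x$, then the best satisfaction at cost $\beta$ is $\lfloor D/N^3\rfloor$.

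The determinant has degree at most $N^3(\hat u+1)$ in $x$ and at most $mb$ in $y$. We compute it by evaluation at integer points and interpolation, and read off the optimum over $\beta\le b$. To find a bundle, go through the items and discard each one whose removal preserves the optimum. The remaining items form an optimal bundle.

For the FPTAS, let $w_{\max}=\max_Iw(I)$, which we may assume positive. It is at most the optimum, because single items are affordable. Put $\mu=\varepsilon w_{\max}/m^3$ and run the algorithm with weights $\lfloor w(I)/\mu\rfloor\le m^3/\varepsilon$. There are at most $m^2$ intervals, each counted at most $m$ times, so the loss is at most $\varepsilon w_{\max}$. ∎

### 3.3 When There Are Few Ascents: OWA-UK

We now prove the main result.

**Theorem 5.** *For every fixed $t\ge0$ and $\varepsilon\in(0,1)$, there is a deterministic polynomial-time algorithm that, given an instance of OWA-UK with an SP profile and at most $t$ ascents, returns a bundle of cost at most $b$ whose satisfaction is at least $1-\varepsilon$ times the optimum.*

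We first explain the approach. We approximate the objective by a sum of terms, each depending on four of the variables $s_i$. We then discard a few terms so that Lemma 2 applies.

There are two obstacles. Near an ascent, the number of selected items in an interval must be known exactly, since one missing item can destroy the interval's whole value. This couples variables with distant indices. Moreover, the order conditions can never be discarded. We overcome both obstacles by repeatedly folding the index line onto itself, removing one ascent with each fold.

The following notion is preserved by folding. Consider a multigraph whose edges are labelled *hard* or *soft*. Only soft edges may be deleted.

**Definition 1.** Let $C$ be a positive integer. A *$(t,C)$-layout* consists of a rational position $\mathrm{pos}(v)$ and a scale $\mathrm{sc}(v)\in\{1,2,4,\dots\}$ for each vertex, and rational *offsets* $a_0=0,a_1,\dots,a_t$, with the following properties.

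- **(L1)** For every $\rho>0$, each closed real interval of length $\rho$ contains the positions of at most $C$ vertices of scale at least $\rho$.
- **(L2)** Every soft edge can be written as $uv$ so that, for some $h\in[0,t]$,
$$|\mathrm{pos}(v)-\mathrm{pos}(u)-a_h|\le C\rho_{uv},\qquad\text{where }\rho_{uv}=\min\{\mathrm{sc}(u),\mathrm{sc}(v)\}.$$
- **(L3)** Every real number lies in the spans of at most $C$ hard edges. The *span* of an edge is the closed real interval between the positions of its ends.

**Approximating the objective.** Scale $\alpha$ to be integral, and let $K$ be the smallest power of two above $m$.

**Lemma 3.** *Suppose that $\alpha$ has at most $t$ ascents. In polynomial time, one can construct nonnegative integer terms $\phi_Z$, each depending on at most four of $s_0,\dots,s_K$, such that every bundle satisfies*
$$(1-\varepsilon)\,\mathtt{sat}(S)\le\sum_Z\phi_Z(S)\le\mathtt{sat}(S).$$
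*Let $G$ be the multigraph on $[0,K]$ with the path $0,1,\dots,K$ as hard edges and, for each term, a clique of soft edges on its indices. Then one can also construct a $(t,\lceil4/\varepsilon\rceil+1)$-layout of $G$.*

*Proof.* Given $S$, the *type* of an interval $[l,r]$ is the pair
$$(i,j)=\big(|S\cap[1,l-1]|,\ |S\cap[1,r]|\big)\in[0,K-1]^2.$$
The interval contains $j-i$ selected items.

A *dyadic square* is a set $Z=[x,x+\rho-1]\times[y,y+\rho-1]\subseteq[0,K-1]^2$, where $\rho$ is a power of two dividing $x$ and $y$. On $Z$, the difference $j-i$ ranges from $d^-=y-x-\rho+1$ to $d^+=y-x+\rho-1$. Call $Z$ *good* if $A(d^-)\ge(1-\varepsilon)A(d^+)$. Squares of side $1$ are good, so the maximal good squares partition $[0,K-1]^2$.

The type of $[l,r]$ lies in $Z$ exactly when $s_x<l\le s_{x+\rho}$ and $s_y\le r<s_{y+\rho}$. For each maximal good square $Z$, let $\phi_Z$ be $A(d^-)$ times the total weight of the intervals satisfying these inequalities. Every interval is counted in exactly one term. Since $A$ is non-decreasing and the squares are good, Lemma 1 gives the claimed bounds.

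Let $a_0=0$, and let $a_1,\dots,a_t$ be the ascents, padded with zeros if necessary. We claim that every maximal good square satisfies
$$|y-x-a_h|\le4\rho/\varepsilon\quad\text{for some }h\in[0,t].\tag{3}$$

This is clear for the square of side $K$. Any other maximal good square has a parent of side $2\rho$ that is not good. Let $[D^-,D^+]$ be the parent's range of differences. It contains $y-x$, and $D^+-D^-<4\rho$. Also $D^+\ge1$, since otherwise the parent would be good.

Let $a$ be the largest offset smaller than $D^+$. Then $\alpha_{a+1}\ge\dots\ge\alpha_{D^+}$. If $D^+-a\ge4\rho/\varepsilon$, the last $D^+-D^-$ entries of this run carry at most an $\varepsilon$ fraction of its sum. This gives $A(D^+)-A(D^-)\le\varepsilon A(D^+)$, a contradiction. Hence both $a$ and $y-x$ lie between $D^+-4\rho/\varepsilon$ and $D^+$, which proves (3).

Set $\mathrm{pos}(i)=i$. For $i\ge1$, let $\mathrm{sc}(i)$ be the largest power of two dividing $i$, and let $\mathrm{sc}(0)=K$. Properties (L1) and (L3) hold with constant $2$. The indices $x,x+\rho,y,y+\rho$ of a term all have scale at least $\rho$. The edges $\{x,x+\rho\}$ and $\{y,y+\rho\}$ satisfy (L2) with offset $0$. The other edges satisfy it by (3). ∎

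**Removing an offset.** We use Dirichlet's simultaneous approximation theorem: for reals $\xi_1,\dots,\xi_t$ and an integer $Q\ge2$, there is an integer $q\in[Q^t]$ such that each $q\xi_h$ is within $1/Q$ of an integer.

**Lemma 4 (Folding).** *Let $t\ge1$ and $Q\ge2$ be fixed integers. Given a $(t,C)$-layout, a random procedure with at most $Q^{t+2}$ outcomes deletes each soft edge with probability at most $4/Q$ and produces a $(t-1,4Q^{t+1}C)$-layout of the remaining graph, with the same scales. Each outcome is computable in polynomial time.*

*Proof.* If all offsets are zero, there is nothing to do. Otherwise, reorder them so that $a=|a_t|$ is the largest absolute value. Apply Dirichlet's theorem to the numbers $a_h/a$, and put $L=a/q$. Then
$$a_h=n_hL+e_h,\qquad n_h\in\mathbb Z,\qquad|e_h|\le L/Q,\qquad e_0=e_t=0.$$

Put $M=Qq$ and $B=ML$. Partition the real line into *rows* $[jL,(j+1)L)$ and into *blocks* $[jB,(j+1)B)$, for $j\in\mathbb Z$. Each block consists of $M$ rows. Define
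$$\psi(x)=L\lfloor x/B\rfloor+(x\bmod L).$$
This map translates every row of block $j$ onto $[jL,(j+1)L)$. It satisfies
$$|\psi(x)-x/M|\le L.\tag{4}$$

Shift all positions by a common, uniformly random multiple of $L/Q$ in $[0,B)$. There are $Q^2q\le Q^{t+2}$ choices. The new position of a vertex is the image of its shifted position under $\psi$. The new offsets are $e_0,\dots,e_{t-1}$. We verify the three properties with constant $4MC\le4Q^{t+1}C$.

*(L1).* Let $J$ be a closed interval of length $\rho$. If $\rho\le L$, then $J$ meets at most two rows, so $\psi^{-1}(J)$ is covered by $2M$ closed intervals of length $\rho$. If $\rho>L$, then by (4) the preimage lies in an interval of length $3M\rho$. In both cases, $J$ receives at most $3MC$ vertices of scale at least $\rho$.

*(L2).* Let $uv$ be a soft edge with offset $a_h$. Put $\rho=\rho_{uv}$, and let $x,x'$ be the shifted positions of $u,v$.

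If $C\rho>L/Q$, we keep the edge. By (4),
$$|\psi(x')-\psi(x)|\le2L+\frac{a+C\rho}{M}\le3L+C\rho\le(3Q+1)C\rho.$$
So the edge satisfies (L2) with offset $0$.

If $C\rho\le L/Q$, let $\eta=x'-x-n_hL$. Then $|\eta-e_h|\le C\rho$ and $|\eta|\le2L/Q$. We delete the edge if $x$ and $x'$ lie in different blocks, or if $x$ and $x+\eta$ lie in different rows.

Since $|x'-x|\le(Qq+1)L/Q$, the first event has probability at most $(Qq+1)/(Q^2q)\le2/Q$. The second event has probability at most $2/Q$. If neither occurs, then $\psi(x')-\psi(x)=\eta$, so the edge satisfies (L2) with offset $e_h$. This is one of the new offsets, because $e_t=e_0$.

*(L3).* Let $y\in[jL,(j+1)L)$. Mark the $M$ preimages of $y$ and the $M+1$ endpoints of the rows of block $j$. Consider a hard edge whose shifted span contains no marked point. Either the span lies entirely on one side of block $j$, or it lies within one row of that block, where $\psi$ is a translation. In both cases its new span avoids $y$. Hence at most $(2M+1)C$ new spans contain $y$. ∎

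**Reducing the treewidth.** Once only the offset $0$ remains, a randomly shifted dyadic partition suffices.

**Lemma 5.** *Suppose we are given a $(0,C)$-layout whose scales are at most $K$, and a power of two $D$. A random procedure with $DK$ outcomes deletes each soft edge with probability at most $C/D$ and produces a tree decomposition of the remaining graph with bags of size at most $(D+6)C$. Each outcome is computable in polynomial time.*

*Proof.* Translate the positions to be nonnegative. Then shift them by a common, uniformly random integer in $[0,DK-1]$. A *dyadic interval* is a real interval $[j2^k,(j+1)2^k)$.

Delete a soft edge $uv$ if its ends lie in different dyadic intervals of length $D\rho_{uv}$. The ends are at distance at most $C\rho_{uv}$, which is an integer. So the deletion probability is at most $C/D$.

Choose a dyadic interval of length at least $DK$ that contains all positions. The nodes of the tree are its dyadic subintervals, including itself, that have length at least $D$ and contain a vertex. They are ordered by inclusion. The bag of a node $J$ consists of the vertices $v$ positioned in $J$ for which at least one of the following holds:

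1. $\mathrm{sc}(v)\ge|J|/D$;
2. $v$ is an end of a hard edge whose span contains an endpoint or the midpoint of $J$.

By (L1) and (L3), each bag has at most $DC+6C$ vertices.

Every vertex belongs to the bag of its leaf, since leaves have length $D$. Suppose that $v$ is in the bag of $J$, and let $J'$ be the child containing its position. Condition 1 clearly passes to $J'$. Under condition 2, the span contains both a point of $J'$ and a point outside the interior of $J'$, so it contains an endpoint of $J'$. Thus the bags containing $v$ form a path.

A surviving soft edge $uv$ lies in the bag of the interval of length $D\rho_{uv}$ that contains its ends. For a hard edge, take the smallest node containing both ends. Either this node is a leaf, or the span contains its midpoint. In both cases its bag contains both ends. ∎

*Proof of Theorem 5.* Construct the terms and the layout of Lemma 3, and let $C=\lceil4/\varepsilon\rceil+1$. Put $Q=\lceil48(t+1)/\varepsilon\rceil$. Applying Lemma 4 a total of $t$ times gives a $(0,C^*)$-layout, where $C^*=(4Q^{t+1})^tC$. Then apply Lemma 5, with $D$ the smallest power of two that is at least $12C^*/\varepsilon$.

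Each soft edge is deleted with probability at most $4t/Q+C^*/D\le\varepsilon/6$. Keep a term if all its edges survive, and let $\Phi$ be the sum of the kept terms. A term has at most six edges, so it is kept with probability at least $1-\varepsilon$. For an optimal bundle $S^*$, it follows that
$$\mathbb E[\Phi(S^*)]\ge(1-\varepsilon)^2\,\mathtt{sat}(S^*).$$
Some outcome attains this bound. In every outcome, $\Phi(S)\le\mathtt{sat}(S)$ for all bundles $S$.

The indices of a kept term form a clique, so they lie in a common bag. The path $0,1,\dots,K$ is never deleted, and the width depends only on $t$ and $\varepsilon$. Hence Lemma 2 maximizes $\Phi$ over affordable bundles, within a factor $1-\varepsilon$, in polynomial time.

There are at most $Q^{t(t+2)}DK$ outcomes. We enumerate them and return the best bundle found. Its cost is at most $b$, and its satisfaction is at least $(1-\varepsilon)^3\mathtt{sat}(S^*)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

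## 4 Conclusion

On single-peaked profiles, multiagent knapsack can be approximated arbitrarily well under every OWA rule with a bounded number of ascents. Neither unit costs nor submodularity is needed. Exact optimization is more sensitive to the rule: with unary costs and utilities, Best is polynomial, while Median and PAV are NP-hard.

Several questions remain. The exponent of our PTAS grows quickly with $t$ and $1/\varepsilon$, and we do not know whether it can be made independent of $\varepsilon$. For Best-UK with unbounded $\lambda$, we have not settled the exact complexity when only the costs or only the utilities are unary. We also leave open whether all non-increasing weight vectors admit a PTAS on single-crossing profiles with costs.

# Appendix

## A Proof of Theorem 2

A *request* $e$ consists of an interval $I_e=[l_e,r_e]$, a demand $d_e\in[|I_e|]$, and a positive integer weight $w_e$. For a family of requests, define
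$$\mathrm{thr}(S)=\sum_ew_e\mathbf 1[|S\cap I_e|\ge d_e],\qquad\mathrm{cap}(S)=\sum_ew_e\min\{|S\cap I_e|,d_e\}.$$
We first prove hardness for these two objectives and then transfer it to OWA rules.

Both initial reductions start from a graph $([\nu],E)$ and use the items $p_1<q_1<\dots<p_\nu<q_\nu$. A *transversal* selects one item from each pair $\{p_i,q_i\}$. Let $x_i$ indicate that $p_i$ is selected. For $i<j$, a transversal has $j-i-x_i+x_j$ items in $[q_i,p_j]$. For a vertex set $X$, let $E(X)$ be the set of edges inside $X$.

### A.1 The Threshold Objective

**Lemma 6.** *Unless P = NP, maximizing $\mathrm{thr}$ under a budget has no PTAS, even with unit costs, bounded weights, and pairwise distinct intervals.*

*Proof.* Maximum Independent Set has no PTAS on cubic graphs unless P = NP [1]. Given a cubic graph, set the budget to $\nu$ and create these requests:

- for each $i$, the prefix $[p_1,q_i]$ with demand $i$ and the suffix $[p_i,q_\nu]$ with demand $\nu-i+1$, each of weight $8$;
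- for each $i$, the interval $\{p_i\}$ with demand $1$ and weight $1$;
- for each edge $ij$ with $i<j$, the interval $[q_i,p_j]$ with demand $j-i+1$ and the interval $\{q_j\}$ with demand $1$, each of weight $1$.

Requests with the same interval have the same demand, so they can be merged.

On a transversal, the two requests of an edge contribute $(1-x_i)x_j+(1-x_j)=1-x_ix_j$. With $X=\{i:x_i=1\}$, the value is therefore
$$16\nu+|E|+|X|-|E(X)|.\tag{5}$$

Now take any affordable bundle. Call $i\in[0,\nu]$ *broken* if the first $i$ pairs do not contain exactly $i$ selected items. Each broken index makes a different prefix or suffix request fail, so $\beta$ broken indices lose weight at least $8\beta$.

Call vertex $i$ *spoiled* if $i-1$ or $i$ is broken. There are at most $2\beta$ spoiled vertices. Let $X$ be the set of unspoiled vertices with $x_i=1$. Edges between unspoiled vertices contribute as on a transversal. Relative to (5), each spoiled vertex gains at most $1$ from its own request and at most $1$ from each of its three edges. The total gain is at most $8\beta$, so the bundle's value is at most (5).

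From $X$ we can extract an independent set of size at least $|X|-|E(X)|$. Hence the optimum is $17.5\nu+\iota$, where $\iota\ge\nu/4$ is the independence number. A $(1-\varepsilon)$-approximate bundle thus yields an independent set of size at least $(1-71\varepsilon)\iota$. ∎

The optimum in this construction grows with $\nu$, so the lemma remains true if an additive error of $1$ is also allowed.

### A.2 The Capped and Harmonic Objectives

**Lemma 7.** *Maximizing $\mathrm{cap}$ under a budget is NP-hard with polynomially bounded costs and weights. Moreover, part 2 of Theorem 2 holds.*

*Proof.* We reduce from Clique with target size $k$, where $2\le k\le\nu$. Let $c(p_i)=\nu+2$, $c(q_i)=\nu+1$, and $b=\nu(\nu+1)+k$. An affordable bundle has at most $\nu$ items. A transversal is affordable exactly when $X=\{i:x_i=1\}$ has size at most $k$.

For each edge $ij$ with $d=j-i>0$, use the interval $[q_i,p_j]$. For the capped objective, give it demand $d$ and weight $1$. On a transversal, it contributes $d-x_i+x_ix_j$. For the harmonic objective, give it weight $d(d+1)$. It then contributes
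$$d(d+1)A(d)-(d+1)x_i+dx_j+x_ix_j.$$

The intervals $\{p_i\}$ and $\{q_j\}$ contribute $x_i$ and $1-x_j$ per unit of weight. We use them to cancel all linear terms. A transversal then has value $|E(X)|$ plus a known constant.

Finally, give each pair $\{p_i,q_i\}$ weight $H$, with demand $1$ in the capped case. A transversal earns $\nu H$ from the pairs. Every other affordable bundle earns at most $(\nu-\frac12)H$ from them. For a sufficiently large polynomial $H$, every other affordable bundle is therefore worse than every transversal by at least $1$.

The optimum thus determines $\max_{|X|\le k}|E(X)|$, which equals $\binom k2$ exactly when there is a $k$-clique. Suboptimal bundles lose at least $1$, and the optimum is polynomially bounded, so an FPTAS would find the optimum. Lemma 1 realizes the harmonic instance with 0/1 utilities. ∎

### A.3 Many Ascents

In the remaining two reductions, we add $F$ *cheap items* as follows. Multiply the original costs and the budget by $F+1$, give each new item cost $1$, and add $F$ to the budget. A bundle is affordable exactly when its original part was affordable. Since satisfaction is monotone, we may assume that all cheap items are selected.

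*Proof of Theorem 2, part 1.* Take an instance from Lemma 6 with $m$ items and $R$ requests. Put $\omega_j=(m+1)\big(j(m^2+1)+j^2\big)$. Insert $\omega_j-\omega_{j-1}$ cheap items directly after item $j$. Extend each interval $I_e$ by the cheap items inserted after its members. There are $o_e=\omega_{r_e}-\omega_{l_e-1}$ of them.

Dividing $o_e/(m+1)$ by $m^2+1$ gives quotient $r_e-l_e+1$ and remainder $r_e^2-(l_e-1)^2$. These determine the interval, so the numbers $o_e$ are distinct multiples of $m+1$. Number the requests so that $o_1<\dots<o_R$.

Let $H=1+2\sum_ew_e$. Set $\alpha_{o_e+d_e}=H^e$ for each $e$, and set all other weights to $0$. Create a voter $e$ with utility $w_eH^{R-e}$ on the extended interval $I_e$ and $0$ elsewhere. This profile is SP, and all numbers have polynomially many bits.

Let $S$ be the original part of a bundle. The extended interval $I_e$ contains between $o_e$ and $o_e+m$ selected items. So voter $e$ collects the weights $H^{e'}$ for all $e'<e$ and none for $e'>e$. She collects $H^e$ exactly when $|S\cap I_e|\ge d_e$. Therefore the total satisfaction, divided by $H^R$, lies between $\mathrm{thr}(S)$ and $\mathrm{thr}(S)+2\sum_ew_e/H<\mathrm{thr}(S)+1$. A PTAS would contradict Lemma 6. ∎

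### A.4 Single-Crossing Profiles

*Proof of Theorem 2, part 3.* Take an instance from Lemma 6 or Lemma 7, with $m$ items and $R$ requests. We simulate its different demands by a single value of $\lambda$.

Choose distinct rationals $\theta_e$ within $1/8$ of $(l_e+r_e)/2$, and let $\eta$ be half the smallest distance between two of them. Associate with each original item $p$ the affine function $f_p(\theta)=2p\theta-p^2$. At $\theta_e$, these functions rank the original items by closeness to $\theta_e$. In particular, the items of $I_e$ come first.

Choose $H$ with $H\eta>\max_{p,e}|f_p(\theta_e)|$. For each $e$, add $m-d_e$ pairs of cheap items. The two items of a pair have the functions
$$H\eta+H(\theta-\theta_e)\qquad\text{and}\qquad H\eta-H(\theta-\theta_e).$$
At $\theta_e$, both lie above all original items. At every other $\theta_{e'}$, one lies above and the other below all original items. Let $D=\sum_e(m-d_e)$, $m'=m+2D$, and $\lambda=D+m$.

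Voter $e$ ranks the items by decreasing value at $\theta_e$, breaking ties by one fixed order. The difference of two affine functions is monotone, so these rankings are single-crossing when the voters are sorted by $\theta_e$.

Exactly $D+m-d_e=\lambda-d_e$ cheap items precede all original items in the ranking of voter $e$. Together with $I_e$, they form a top segment $T_e$ of that ranking. Put $M=Rm'^2+1$. Let the utility of voter $e$ for an item be the number of items she ranks below it, plus $Mw_e$ if the item belongs to $T_e$. These utilities are polynomially bounded and induce the same strict rankings, so the profile is SC.

A bundle with original part $S$ has $|S\cap I_e|+\lambda-d_e$ items in $T_e$. Up to a nonnegative error smaller than $M$, its Median satisfaction is $M\cdot\mathrm{thr}(S)$, and its Best satisfaction is
$$M\Big(\mathrm{cap}(S)+\sum_ew_e(\lambda-d_e)\Big).$$
Lemma 6 now rules out a PTAS for Median-UK, and Lemma 7 gives NP-hardness of Best-UK. ∎
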